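# The Cost of Learning the Locally Testable Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the string extension learner for the Locally $k$-Testable languages can be improved. Over a fixed alphabet of $q\ge 2$ letters, the least worst-case number of mind changes with which any learner identifies this class from positive data is $\exp(q^k\log\alpha_q+O(k^9))$, for a constant $1<\alpha_q<2$. The same expression gives the worst-case number of words in a smallest characteristic sample, and the number of bits needed for a grammar. For two letters, $1.6469<\alpha_2<1.6478$. The proof counts the sets which occur as the $k$-factors of a word. It answers a question of Tan and Shallit, who asked whether the growth constant of this count exists for circular binary words, and whose bounds were $\sqrt2$ and $\sqrt[4]{10}$.

## 1 Introduction

Once a class of languages is known to be learnable, the next question is what learning it costs. Heinz (2010) shows that many classes are identifiable in the limit (Gold, 1967) for a common reason: a function $f$ partitions the strings, and every language in the class consists of finitely many blocks. His learners are efficient in the length of the sample whenever $f$ is. This guarantee leaves open how large the sample must be and how often the grammar must be revised. This paper answers these questions for the Locally $k$-Testable ($k$-LT) languages, whose learning was also studied by García and Ruiz (2004). Such costs matter to linguistics because they have been offered as an explanation of phonological typology (Lambert et al., 2021).

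For $k$-LT the optimal cost equals the number of blocks. That is easy to see, and the difficulty is to count them. The corresponding count for the Piecewise Testable languages is studied by Kátai-Urbán et al. (2012) and Karandikar et al. (2015). In the local case, the closest work is that of Tan and Shallit (2013). They show that the number of sets occurring as the $k$-factors of a circular binary word lies between $(\sqrt2)^{2^k}$ and $(\sqrt[4]{10})^{2^k}$. Their first open problem asks whether the $2^k$-th root of this number converges. To our knowledge their bounds, with bases of about $1.41$ and $1.78$, have not been improved.

We show that the limit exists over every alphabet, and we locate it to within $0.001$ for two letters. The uncertainty in the logarithm of the count, previously of order $2^k$, becomes a polynomial in $k$ once the constant is given.

The $k$-factors of a circular word satisfy a local condition, that every factor can be continued in both directions, and a global one, that all the factors can be joined together. We count the sets satisfying the local condition by showing that an associated polynomial has no small zeros. We then show that a typical such set can be made to satisfy the global condition by adding only $O(k^9)$ factors.

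Several tools are borrowed. Zeros are located by the contraction method of Asano (1970) and Ruelle (1971), which Guo et al. (2021) combine with a change of basis, as we do. The use of the Taylor series of the logarithm follows Barvinok (2016), and its expression through connected graphs follows Abért and Hubai (2015) and Csikvári and Frenkel (2016). That absence of zeros limits distant influence is the theme of Regts (2023). The local structure of de Bruijn graphs is described by Grigorchuk et al. (2016), and Bordenave et al. (2018) explore other random digraphs with several random walks.

The remaining sections proceed as follows. §2 fixes notation. §3 reduces learning costs to counting. §4 introduces the polynomial, and §5 uses it to handle the local condition. §6 handles the global condition and proves the main theorem. §7 bounds the constant, and §8 lists open questions.

## 2 Preliminaries

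Throughout, $\Sigma$ is a fixed alphabet of $q\ge2$ letters, and all constants may depend on $q$. Logarithms are natural. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

A *text* for a language lists exactly its words, with repetitions and pauses allowed. A learner *identifies* a class if, on every text for every language in the class, its hypotheses converge to a grammar for that language. A *mind change* is a step at which the hypothesis changes. A *characteristic sample* of $L$ is a finite set such that $L$ is the smallest language of the class containing it.

Let $f$ be a function on $\Sigma^*$ with finite range. Its nonempty fibers are its *blocks*, and $B(f)$ is their number. In the notation of Heinz (2010), $f^\diamond(w)=\{f(w)\}$, and the class $\mathcal L_{f^\diamond}$ consists of all unions of blocks. The string extension learner $\phi_{f^\diamond}$ begins with the empty grammar and adds $f(w)$ on reading $w$.

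For $|w|\ge k$, let $fac_k(w)$ be the set of factors of $w$ of length $k$. Two such words have the same value under Heinz's function $LRI_k$ iff they agree in $fac_k$ and in their prefixes and suffixes of length $k$. Under both functions, each shorter word is a block by itself. The class $k$-LT is $\mathcal L_{LRI_k^\diamond}$.

Assume $k\ge3$ and put $n=k-1$. The *de Bruijn graph* $D_n$ has vertex set $\Sigma^n$ and edge set $\Sigma^{n+1}$. Each edge leads from its prefix to its suffix. For any vertices $u,v$, the word $uv$ spells a walk of length $n$ from $u$ to $v$.

For $S\subseteq\Sigma^k$ and a vertex $v$, write
$$i_v=[\text{no edge of }S\text{ enters }v],\qquad o_v=[\text{no edge of }S\text{ leaves }v],$$
and $O_v=\{a\in\Sigma: va\in S\}$. The *graph of $S$* consists of the edges in $S$ and their endpoints.

**Definition 1** A set $S\subseteq\Sigma^k$ is

1. *essential* iff $i_v=o_v$ for every vertex $v$;
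2. *representable* iff $S=fac_k(w)$ for some $w$ with $|w|\ge k$;
3. *circular* iff it is nonempty and its graph is strongly connected.

The numbers of such sets are $E_k$, $Rep_k$ and $Circ_k$, respectively.

The circular sets are the edge sets of closed walks of positive length. They are the sets which Tan and Shallit call circularly representable.

**Example 1** The set $\{aaa,bbb\}$ is essential but not representable. The set $\{aab\}$ is representable but not essential. The set $\{aaa,aab,abb,bbb\}$ is both, but it is not circular.

For $z\in\Sigma^{n-1}$, the *cell* $z$ consists of the $q^2$ edges $azb$. (Tan and Shallit call it a net.) Its *tails* are the vertices $az$ and its *heads* are the vertices $zb$. Each vertex is a tail of one cell, which holds all its outgoing edges, and a head of one cell, which holds all its incoming edges. A subset of a cell is a $q\times q$ zero-one matrix, with rows indexed by tails and columns by heads.

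Two published results are used.

**Fact 1** (Grace–Walsh–Szegő; see Rahman and Schmeisser, 2002) Let $p$ be a symmetric polynomial of degree at most one in each variable. If $x_1,\dots,x_j$ lie in a closed disc, then $p(x_1,\dots,x_j)=p(x,\dots,x)$ for some $x$ in that disc.

**Fact 2** (Mykkeltveit, 1972; Champarnaud et al., 2004) Some set of $O(q^n/n)$ vertices meets every directed cycle of $D_n$.

## 3 Blocks and Learning

The first theorem is a routine observation. Its lower bounds require no consistency, conservativeness or computability of the learner.

**Theorem 1** Let $f$ have finite range.

1. Every learner identifying $\mathcal L_{f^\diamond}$ makes at least $B(f)$ mind changes on some text for $\Sigma^*$. The learner $\phi_{f^\diamond}$ never makes more.
2. Every characteristic sample of $\Sigma^*$ has at least $B(f)$ words. Every language in the class has one with at most $B(f)$ words.
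3. Every binary encoding of the class uses at least $B(f)$ bits for some language, and $B(f)$ bits suffice.

**Proof:** Adding one block at a time gives a chain $\emptyset=L_0\subset\dots\subset L_{B(f)}=\Sigma^*$. Present a text for $L_0$ until the learner is correct. Continue the sequence as a text for $L_1$ until it is correct again, and so on. This forces $B(f)$ mind changes. Each mind change of $\phi_{f^\diamond}$ adds a block, so (1) holds. A finite subset of $L$ is characteristic iff it meets every block of $L$, which gives (2). The class has $2^{B(f)}$ members, which gives (3). □

**Lemma 1** $Circ_k\le Rep_k\le B(fac_k)\le B(LRI_k)\le e^{O(k)}E_k$.

**Proof:** The first three inequalities follow from the definitions, as does $B(LRI_k)\le q^{2k}Rep_k+q^k$. A representable set $S$ is the edge set of a walk. Closing this walk with $n$ more steps gives an essential set $S'$. We can recover $S$ from $S'$, the two endpoints, and a record of which of the $n$ added steps use edges of $S$. Hence $Rep_k\le q^{2n}2^nE_k$. □

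## 4 A Polynomial Without Small Zeros

This section expresses $E_k$ as a value of a polynomial. Weights are included because §6 needs them.

**Definition 2** A function $\nu:\mathcal P(\Sigma)\to\mathbb C$ is *stable* iff $\nu(\emptyset)=0$ and
$$p_\nu(x)=\sum_{O\subseteq\Sigma}\nu(O)\prod_{a\notin O}x_a$$
is nonzero whenever $|x_a-1|\le\sqrt2$ for all $a$. A *weighting* $\mu$ assigns stable functions $\mu_v$ to some of the vertices, called *weighted*. The weight of $S$ is $\mu(S)=\prod_{v\text{ weighted}}\mu_v(O_v)$.

Set $\tau=1/4$ and $r=3/2$ if $q=2$. Set $\tau=0$ and $r=2^{q/2}-1$ if $q\ge3$. In both cases
$$\rho:=r^2>q.$$
Let $(\beta_0,\beta_1)=(1,\tau)$ and $(\gamma_0,\gamma_1)=(-\tau,1)$.

**Definition 3** For a weighting $\mu$ and variables $\mathbf t=(t_v)_{v\in\Sigma^n}$, let
$$Z_\mu(\mathbf t)=\sum_{S\subseteq\Sigma^k}\mu(S)\prod_v\frac{\beta_{i_v}\beta_{o_v}+t_v\gamma_{i_v}\gamma_{o_v}}{1+\tau^2}.$$
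We write $Z_\mu(t)$ when every $t_v$ equals $t$, and omit $\mu$ when no vertex is weighted.

At $t_v=1$ the factor for $v$ equals $[i_v=o_v]$. Thus $Z_\mu(1)$ is the total weight of the essential sets, and $Z(1)=E_k$.

**Lemma 2** (Asano, 1970) If $A+Bx+Cy+Dxy\ne0$ whenever $|x|<r_1$ and $|y|<r_2$, then $A+Dz\ne0$ whenever $|z|<r_1r_2$.

**Proof:** Clearly $A\neq0$, so suppose $D\ne0$. Substituting $x=r_1\zeta$ and $y=r_2\zeta$ gives a quadratic whose roots have modulus at least $1$. Their product is $A/(Dr_1r_2)$. □

**Theorem 2** For every weighting $\mu$, $Z_\mu(\mathbf t)\ne0$ whenever $|t_v|<\rho$ for all $v$.

**Proof:** Give each edge $e$ two variables $x_e$ and $y_e$, except that $y_e$ is fixed at $1$ if $e$ leaves a weighted vertex. Then
$$\sum_S\mu(S)\prod_{e\notin S}x_ey_e=\prod_{v\text{ weighted}}p_{\mu_v}\big((x_{va})_{a\in\Sigma}\big)\prod_{\text{other }e}(1+x_ey_e).$$
This is nonzero when all variables are at distance less than $\sqrt2$ from $1$. For the first product this is stability. For the second, the identity $|1+x|^2-2|x|^2=2-|x-1|^2$ shows that $x$ and $-1/x$ cannot both be that close to $1$.

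Each variable marks an event, namely that an edge is absent. Suppose $x$ and $x'$ mark two events. Replacing them by a variable $z$ marking the conjunction changes $A+Bx+Cx'+Dxx'$ into
$$(A+B+C+D)+D(z-1).$$
This is the operation of Lemma 2 in the variables $x-1$, $x'-1$ and $z-1$. So, with the other variables held fixed, the radii of the zero-free discs about $1$ multiply.

For each $v$, merge in this way the $q$ variables $x_e$ of the edges entering $v$. For each unweighted $v$, also merge the $q$ variables $y_e$ of the edges leaving $v$. At a weighted vertex, $o_v=0$ whenever $\mu(S)\ne0$. It follows that
$$\sum_S\mu(S)\prod_vx_v^{i_v}y_v^{o_v}\ne0\quad\text{if all }|x_v-1|,\,|y_v-1|<2^{q/2}.$$

The map $g(\xi)=(\tau+\xi)/(1-\tau\xi)$ sends the disc $|\xi|<r$ into the disc $|x-1|<2^{q/2}$. For $q\ge3$ this is immediate. For $q=2$ the image is the open disc with diameter $(-10/11,\,14/5)$. Substitute $x_v=g(\xi_v)$ and $y_v=g(\eta_v)$, and clear denominators. Then
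$$\sum_S\mu(S)\prod_v(\beta_{i_v}+\xi_v\gamma_{i_v})(\beta_{o_v}+\eta_v\gamma_{o_v})\ne0\quad\text{if all }|\xi_v|,|\eta_v|<r.$$
Applying Lemma 2 to each pair $\xi_v,\eta_v$ completes the proof. □

We will also need the coefficients of $Z_\mu$. After the product over $v$ is expanded, the sum over $S$ splits into independent sums over the cells:
$$Z_\mu(\mathbf t)=(1+\tau^2)^{-q^n}\sum_{U\subseteq\Sigma^n}\ \prod_{v\in U}t_v\prod_zT_z(U).\tag{1}$$
Here $T_z(U)$ is a sum over the subsets of the cell $z$. Each term has one factor for every head $v$, which is $\gamma_{i_v}$ if $v\in U$ and $\beta_{i_v}$ otherwise. It has the corresponding factor $\gamma_{o_v}$ or $\beta_{o_v}$ for every tail, and the factor $\mu_v(O_v)$ for every weighted tail.

Regard $U$ as a set of edges of $D_{n-1}$, whose vertices are the cells. Then $T_z(U)$ depends only on the edges of $U$ incident with $z$. By Theorem 2, $T_z(\emptyset)\ne0$.

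## 5 Counting Essential Sets

Each Taylor coefficient of $\log Z$ counts small patterns in a de Bruijn graph, and such counts eventually have a very simple form. Let $\hom(H,G)$ be the number of homomorphisms from $H$ to $G$. Digraphs may have loops but no parallel edges, and "connected" ignores directions.

**Lemma 3** Let $H$ be a connected digraph with $h$ vertices. For $m\ge h$, $\hom(H,D_m)$ is either constant or a constant multiple of $q^m$.

**Proof:** Form an undirected graph $X_m$ on $V(H)\times\{1,\dots,m\}$ by joining $(x,i+1)$ to $(y,i)$ for every edge $x\to y$ and every $i<m$. A homomorphism to $D_m$ is an assignment of one letter to each component of $X_m$. So $\hom(H,D_m)=q^{\kappa(m)}$, where $\kappa(m)$ is the number of components.

Let $\Pi_m$ partition $V(H)$ according to the component of $(x,m)$ in $X_m$. Both $\Pi_{m+1}$ and $\kappa(m+1)-\kappa(m)$ are determined by $\Pi_m$, by a rule independent of $m$. The last $m$ layers of $X_{m+1}$ form a copy of $X_m$, so $\Pi_{m+1}$ equals $\Pi_m$ or is coarser. Hence $\Pi_m$ is constant for $m\ge h$, and in this range $\kappa$ is affine with integer slope. The slope is $0$ or $1$, because $1\le\hom(H,D_m)\le q^{m+h-1}$. □

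**Theorem 3** There are positive constants $\alpha_q$ and $C_q$ such that
$$E_k=C_q\,\alpha_q^{\,q^k}\left(1+O\big((q/\rho)^k\big)\right).$$

**Proof:** Without weights, $T_z(U)=T(j,j')$ depends only on the indegree $j$ and the outdegree $j'$ of $z$ in $U$. Put $T(j,j')=0$ if either exceeds $q$. For any digraph $G$, define
$$P_G(t)=\sum_{U\subseteq E(G)}t^{|U|}\prod_{z\in V(G)}\frac{T(\mathrm{in}_U(z),\mathrm{out}_U(z))}{T(0,0)},\qquad \log P_G(t)=\sum_{j\ge1}c_j(G)t^j.$$
Let $m=k-2$. By (1), $Z(t)=Z(0)P_{D_m}(t)$, and $\log Z(0)$ is a constant multiple of $q^k$. The polynomial $P_{D_m}$ has degree at most $q^{m+1}$, and its roots have modulus at least $\rho$. Therefore $\log P_{D_m}(1)=\sum_jc_j(D_m)$, and
$$|c_j(D_m)|\le q^{m+1}\rho^{-j}.\tag{2}$$

The coefficient of $t^j$ in $P_G$ is a fixed linear combination of counts of subgraphs with $j$ edges. By inclusion–exclusion over identifications of vertices, it is a fixed linear combination of numbers $\hom(H,G)$ in which $H$ has at most $j$ edges. The same holds for $c_j(G)$, since a product of homomorphism numbers is the homomorphism number of a disjoint union.

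Replacing $G$ by $s$ disjoint copies multiplies $c_j(G)$ by $s$. It multiplies $\hom(H,G)$ by $s^i$ when $H$ has $i$ components. Comparing the terms linear in $s$ shows that only connected $H$ are needed. These have at most $j+1$ vertices. So Lemma 3 gives real numbers $a_j,b_j$ with
$$c_j(D_m)=a_jq^m+b_j\quad\text{for all }m\ge j+1.$$
Applying (2) at $m=j+1$ and $m=j+2$ yields $a_j=O(\rho^{-j})$ and $b_j=O((q/\rho)^j)$. Since $\rho>q$, both sequences are summable, and
$$\log P_{D_m}(1)-q^m\sum_ja_j-\sum_jb_j=\sum_{j\ge m}\big(c_j(D_m)-a_jq^m-b_j\big)=O\big((q/\rho)^m\big).$$
Adding $\log Z(0)$ proves the theorem. □

## 6 From Essential Sets to Words

A *sink* of an essential set is a strongly connected component of its graph which no edge leaves. A *source* is one which no edge enters. This section shows that a typical essential set has few of either.

The method is to explore a random essential set by walking on it. Conditioning on the steps taken so far introduces a weighting. Theorem 2 then shows that the next letter is almost uniformly distributed.

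### 6.1 Local symmetry

For $a\in\Sigma$ and $0<\epsilon<1$, define the following functions, each with value $0$ at $\emptyset$:
$$\omega_a(O)=\frac{[a\in O]}{|O|},\qquad \chi(O)=[O=\Sigma],\qquad\theta_a=\omega_a-\epsilon\left(\frac1q-\frac1{q^2}\right)\chi.$$
Given a weighting $\mu$ and an unweighted vertex $u$, let $Z_{\mu,\nu}$ be the polynomial obtained by also assigning $\nu$ to $u$. It is linear in $\nu$.

**Lemma 4** There are constants $\epsilon\in(0,1)$ and $C$ for which all the functions $\omega_a,\theta_a,\chi$ are stable, and any two of them, $\nu$ and $\nu'$, satisfy
$$|Z_{\mu,\nu'}(t)|\le C\,|Z_{\mu,\nu}(t)|$$
for all $k$, $\mu$, $u$ and $|t|<\rho$.

**Proof:** We have $p_\chi=1$ and
$$p_{\omega_a}(x)=\int_0^1\prod_{b\ne a}(y+x_b)\,dy.$$
When all $x_b$ equal $x$, the integral is $((1+x)^q-x^q)/q$. It vanishes only if $\operatorname{Re}x=-1/2$, and this line misses the disc $|x-1|\le\sqrt2$. By Fact 1, $\omega_a$ is stable.

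By compactness, stability survives small perturbations which keep the value $0$ at $\emptyset$. So $\theta_a$ is stable for small $\epsilon$. Likewise, for large $C$, every $\nu-\lambda\nu'$ with complex $|\lambda|\le1/C$ is stable. Theorem 2 gives $Z_{\mu,\nu}(t)\ne\lambda Z_{\mu,\nu'}(t)$ for all these $\lambda$, and the inequality follows. □

Fix these constants. Let
$$d=\lceil\log_qn\rceil,\qquad m=n-4d-3,\qquad\delta=(C+1)\rho^{-d},$$
where $n$ is large enough that $m\ge1$. Since $\rho>q$, we have $\delta=o(1/n)$.

**Lemma 5** Let $\mu$ be a weighting and $u$ an unweighted vertex. Write the last $n-1$ letters of $u$ as $z_0=pcs$, with $|p|=|s|=d$. Suppose that

1. the word $c$ has no period of size at most $2d+2$, and
2. the word $cs$ is not a factor of any weighted vertex.

Then $|Z_{\mu,\omega_a}(1)/Z_{\mu,\omega_b}(1)-1|\le\delta$ for all $a,b\in\Sigma$. The same holds with $\theta$ in place of $\omega$.

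**Proof:** Consider the words of length $n-1$, $n$ or $n+1$ which contain $c$. By the first hypothesis, each contains $c$ exactly once. Define an involution $\sigma$ on these words as follows. If $c$ is followed by $s$ and then by another letter, apply the transposition $(a\ b)$ to that letter. Otherwise change nothing.

The map $\sigma$ commutes with deleting a first or last letter outside $c$. It therefore carries each cell $z$ containing $c$, with its tails, heads and edges, isomorphically to the cell $\sigma(z)$. It fixes $z_0$ and $u$, and it acts on the edges leaving $u$ by exchanging $ua$ and $ub$. By the second hypothesis it fixes every $\mu$-weighted tail of these cells, together with its outgoing edges. So $\sigma$ carries the function $T_z$ of $Z_{\mu,\omega_a}$ to the function $T_{\sigma(z)}$ of $Z_{\mu,\omega_b}$. All $T_z$ with $z\ne z_0$ are common to the two polynomials. In particular, their constant terms agree.

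Divide both multivariate polynomials by this constant and take formal logarithms. Consider a monomial whose set of variables is $U$. Its coefficient can be computed after setting all other variables to $0$. By (1), it depends only on the functions $T_z$ at the cells incident with $U$. It vanishes if $U$ is disconnected in $D_{n-1}$, because the restricted polynomial then factors over the components.

If $U$ is not incident with $z_0$, the coefficient is the same in both logarithms. Suppose instead that $U$ is connected and incident with $z_0$, and that the monomial has degree at most $d$. Every cell incident with $U$ is then within distance $d$ of $z_0$, so it contains $c$. Thus $\sigma$ permutes these monomials, preserves their degrees, and matches their coefficients in the two logarithms.

On setting all variables equal to $t$, the two logarithms therefore agree through degree $d$. So $Z_{\mu,\omega_a}(t)/Z_{\mu,\omega_b}(t)-1$ vanishes to order more than $d$ at $0$. On $|t|<\rho$ it is analytic by Theorem 2, and bounded by $C+1$ by Lemma 4. The Schwarz lemma bounds its modulus at $t=1$ by $\delta$. The argument for $\theta$ is identical. □

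### 6.2 Two walkers

Two walkers confined to a sink meet with probability at least the reciprocal of its size. Summing their meeting probability over all starting points therefore bounds the number of sinks. The walkers below are coupled so that each step is described by a stable function.

**Theorem 4** The expected number of sinks of a uniformly random essential subset of $\Sigma^k$ is $O(k^8)$. The same holds for sources.

**Proof:** Reversing all words preserves essential sets and exchanges sinks with sources. So it suffices to treat sinks, and we may take $n$ large.

*The walk.* Fix an essential set $S$. For $v$ in its graph, let $\pi_v$ be the uniform distribution on the successors of $v$, and let $P$ be the matrix with these rows. Two walkers start at the same vertex and move for $\ell$ rounds, where $\ell=O(n)$ is chosen below.

- At different vertices, they move independently according to $P$.
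- At the same vertex $v$, they move independently according to $P$ with probability $\epsilon\chi(O_v)$. Otherwise they move together to one successor drawn from $\pi_v$.

They *meet* if they occupy the same vertex after round $\ell$. If the starting vertex is outside the graph of $S$, they neither move nor meet.

Let $M_j$ be the matrix of their joint distribution after $j$ rounds. Then
$$M_{j+1}=P^{\mathsf T}M_jP+\sum_v\big(1-\epsilon\chi(O_v)\big)M_j(v,v)\big(\operatorname{diag}(\pi_v)-\pi_v\pi_v^{\mathsf T}\big).$$
The last factor is a covariance matrix, so by induction $M_\ell$ is positive semidefinite. If the walkers start in a sink $X$, then $M_\ell$ is supported on $X\times X$ and its entries sum to $1$. Hence $1\le|X|\operatorname{tr}M_\ell$, and they meet with probability at least $1/|X|$. Now let $S$ be random. Summing over starting vertices gives
$$\mathbb E[\text{number of sinks}]\le\sum_{u_0\in\Sigma^n}\Pr[\text{walkers started at }u_0\text{ meet}].\tag{3}$$

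*Histories.* Record the walk as a rooted tree labelled by letters, called a *history*. It begins as a path of $n$ nodes spelling $u_0$. Each round before the walkers first separate appends one node. Their separation appends two ordered children with different labels, forming a *fork*. In each later round, the first walker appends a node to its branch, and then the second does.

Give the root depth $1$. The *window* of a node of depth at least $m$ is the word formed by the last $m$ labels on the path to it. A history is *generic* if distinct nodes have distinct windows. Stop recording as soon as the history is not generic. Let $\Pr(h)$ be the probability, over $S$ and the moves, that the record reaches $h$ from the starting vertex which $h$ specifies.

In a generic history $h$, distinct nodes of depth at least $n$ represent distinct vertices. In particular, walkers which have separated have not rejoined. Given $S$, a recorded step from $v$ has probability $\theta_a(O_v)$ before the fork, $\epsilon q^{-2}\chi(O_v)$ at the fork, and $\omega_a(O_v)$ after it. Assigning these functions to the vertices already left defines a weighting $\mu$, and
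$$\Pr(h)=Z_\mu(1)/E_k.$$
An extension of $h$ by one step, from the current vertex $u$, has probability $Z_{\mu,\nu}(1)/E_k$ for the corresponding function $\nu$.

Both hypotheses of Lemma 5 hold at $u$. A period of $c$ of size at most $2d+2$ would give two equal windows inside $u$, since $|c|-(2d+2)=m$. An occurrence of $cs$ in a weighted vertex would repeat the window of the current leaf at a node which is not a leaf.

So the $q$ extensions of $h$ by a single node have probabilities within a factor $1+\delta$ of each other. Their sum is at most $\Pr(h)$, so each is at most $(1+\delta)\Pr(h)/q$. Each extension by a fork has probability at most $\Pr(h)/q^2$. By induction, every recorded history $h$ with $|h|$ nodes, including one at which recording stops, satisfies
$$\Pr(h)\le(1+\delta)^{2\ell}q^{\,n-|h|}\le2q^{\,n-|h|}.\tag{4}$$

If the walkers meet, then either the history stays generic and has no fork, or it ceases to be generic. We bound these two contributions to (3) in turn.

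*No fork.* Let $h$ be generic and have no fork. Let $J$ be the total probability of its extensions by a single node, and $J'$ that of its extensions by a fork. Lemma 4, applied to $\theta_a$ and $\chi$, gives $J\le C'J'$ for a constant $C'$. Since $J+J'\le\Pr(h)$, we get $J\le\frac{C'}{1+C'}\Pr(h)$. Choose $\ell=O(n)$ with $(C'/(1+C'))^\ell\le q^{-n}$. This case then contributes at most $1$ to (3).

*A repeated window.* There are $O(n^2)$ shapes of histories, and each has $O(n^2)$ pairs of nodes. Fix a shape with $N$ nodes and a pair of distinct nodes. We claim that at most $q^{N-m}$ histories of this shape, over all starting vertices, give the pair equal windows.

If the depths differ, each of the $m$ labels in the deeper window is determined by the label of a shallower node. If the depths agree and the windows share no node, one window determines the other. If the depths agree and the windows share a node, then the two children of the fork occupy corresponding positions, so the windows differ. This proves the claim.

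By (4), this case contributes $O(n^4q^{n-m})=O(n^4q^{4d+3})=O(n^8)$ to (3). □

### 6.3 The number of blocks

The main result now follows by joining the sinks and sources together.

**Theorem 5** Fix $q\ge2$. Each of $Circ_k$, $Rep_k$, $B(fac_k)$ and $B(LRI_k)$ lies between
$$\alpha_q^{\,q^k}e^{-O(k^9)}\quad\text{and}\quad\alpha_q^{\,q^k}e^{O(k)}.$$
In particular, the $q^k$-th root of each converges to $\alpha_q$.

**Proof:** By Lemma 1 and Theorem 3, it suffices to show that $Circ_k\ge e^{-O(k^9)}E_k$.

By Theorem 4 and Markov's inequality, there is $K=O(k^8)$ such that at least half of the essential sets have at most $K$ sinks and sources altogether. For each such $S$, choose a sequence of $K$ vertices, with repetitions allowed, which meets every sink and source. Join them cyclically by walks of length $n$, and add the edges of these walks to $S$.

In the graph of $S$, every vertex is reachable from a source and can reach a sink. So the enlarged set $S'$ is circular. We can recover $S$ from $S'$, the $K$ vertices, and a record of which of the $Kn$ steps use edges of $S$. Hence $E_k/2\le(2q)^{Kn}Circ_k$. □

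## 7 The Value of the Constant

For $I,J\subseteq\Sigma$, let $W(I,J)$ count the $q\times q$ zero-one matrices whose set of nonzero rows is $I$ and whose set of nonzero columns is $J$. Let $\|W\|$ be the Euclidean operator norm of $W$.

**Example 2** For $\Sigma=\{a,b\}$, with the subsets ordered as $\emptyset,\{a\},\{b\},\Sigma$,
$$W=\begin{pmatrix}1&0&0&0\\0&1&1&1\\0&1&1&1\\0&1&1&7\end{pmatrix}.$$
The eigenvalues are $0$, $1$ and $(9\pm\sqrt{33})/2$. So $\|W\|=(9+\sqrt{33})/2$.

**Theorem 6** For every $q\ge2$,
$$1<W(\Sigma,\Sigma)^{1/q^2}\le\alpha_q\le\|W\|^{1/q^2}<2.$$
Moreover, $1.6469<\alpha_2<1.6478$.

**Proof:** Choosing a matrix with no zero row or column in each of the $q^{k-2}$ cells gives an essential set. This proves the general lower bound.

Let $F$ be the set of vertices given by Fact 2. Deleting $F$ from the edges of $D_{n-1}$ leaves no directed cycle. So the cells can be ordered in such a way that every $v\notin F$ occurs as a head before it occurs as a tail.

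Regard each $v\notin F$ as a wire between these two cells, carrying a bit which says whether $v$ is used. For $v\in F$, take an input wire into the cell where $v$ is a tail, and a separate output wire from the cell where it is a head. Each cell consumes $q$ wires and produces $q$, so exactly $|F|$ wires are live at every stage.

On the space of dimension $2^{|F|}$ indexed by the live bits, each cell acts as $W$ tensored with an identity, up to a permutation of coordinates. Essential sets are the configurations in which each output equals its input. So $E_k$ is the trace of the product of these operators, and
$$E_k\le2^{|F|}\|W\|^{q^{k-2}}.$$
Since $|F|=o(q^k)$, we obtain $\alpha_q\le\|W\|^{1/q^2}$. The norm $\|W\|$ is at most the Frobenius norm, which is less than the sum $2^{q^2}$ of the entries. For $q=2$, Example 2 gives $\alpha_2<1.6478$.

For the remaining bound, let $q=2$ and let $M$ be a random matrix distributed as in Table 1.

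| Matrix | Number | Probability of each |
|---|---|---|
| zero | 1 | 0.0009 |
| exactly one entry 1 | 4 | 0.003675 |
| exactly two entries 1, in one row or column | 4 | 0.02175 |
| no zero row or column | 7 | 0.1282 |

Table 1: A distribution on the subsets of a binary cell.

The two rows of $M$ are nonzero independently, each with probability $0.97$. The same is true of the two columns.

Give the input wires independent bits, each equal to $1$ with probability $0.97$. Process the cells in order. At each cell, draw a fresh copy of $M$ conditioned on its nonzero rows matching the incoming bits, and pass on its pattern of nonzero columns. By induction, the live bits remain independent with the same distribution. By the chain rule, each cell therefore contributes the entropy
$$H(M)-2H(0.97,0.03)=2.26517\ldots-0.26948\ldots>1.9956.$$
Every resulting set satisfies $i_v=o_v$ for all $v\notin F$. So the number $Y$ of sets with this property is at least $\exp(1.9956\cdot2^{k-2})$.

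Now evaluate $Z(\mathbf t)$ with $t_v=0$ on $F$ and $t_v=1$ elsewhere. In Definition 3, each $v\in F$ contributes a factor of at least $\tau^2/(1+\tau^2)=1/17$. So this value is at least $17^{-|F|}Y$.

The polynomial $Z$ is affine in each variable, and by Theorem 2 it has no zero when all $|t_v|\le2$. Thus changing one variable from $0$ to $1$ leaves at least half of its modulus. Changing those in $F$ one at a time gives $E_k\ge34^{-|F|}Y$. Hence $\alpha_2\ge e^{1.9956/4}>1.6469$. □

Theorems 1, 5 and 6 together give the learning result.

**Corollary 1** Fix $q\ge2$. The optimal worst-case number of mind changes for identifying $k$-LT is $\exp(q^k\log\alpha_q+O(k^9))$, and the string extension learner attains the optimum. The same number is the worst-case cardinality of a smallest characteristic sample, and the optimal worst-case length of a grammar in bits. For two letters and all sufficiently large $k$, it lies strictly between $1.6469^{2^k}$ and $1.6478^{2^k}$.

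## 8 Conclusion and open questions

The string extension learner for the Strictly $k$-Local languages makes $O(q^k)$ mind changes, because its grammars have $O(q^k)$ elements. This paper has measured the price of passing from $LRI_k$ to $LRI_k^\diamond$, a price which no other learner avoids. For two letters, the number of blocks is roughly the number of all sets of $k$-factors raised to the power $0.72$.

The error term $O(k^9)$ has not been optimized, and it does not give an asymptotic formula for the counts themselves. The values computed by Tan and Shallit put $Circ_k/\alpha_2^{2^k}$ near $0.50$ for $k=3$, near $0.33$ for $k=4$, and between $0.28$ and $0.29$ for $k=5$. We conjecture that this ratio has a positive limit. By Theorem 3, this amounts to saying that a random essential set is strongly connected with probability tending to a positive constant.

It is also open whether $\alpha_2$ has a closed form. Finally, one may ask for the corresponding constants when factors are counted up to a threshold, or when they are tracked together with subsequences, as in the phonotactic model proposed by Heinz (2010).
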